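\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\ba}{\mathbf{a}}  \newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}  \newcommand{\bB}{\mathbf{B}}
\newcommand{\bd}{\mathbf{d}}  \newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}  \newcommand{\bE}{\mathbf{E}}
\newcommand{\bq}{\mathbf{q}}  \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}  \newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}  \newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Coherence Pursuit: A Short, Elementary, and Unified Proof of Exact Recovery}
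\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the exact recovery theorem of Rahmani and Atia for Coherence Pursuit (CoP), a robust Principal Component Analysis (PCA) algorithm. The original proof uses uniform deviation bounds over the sphere for the $\ell_1$ version of CoP, the non-commutative Bernstein inequality for the $\ell_2$ version, and concentration of measure for both. Here the two versions follow from one argument, which needs only the inequalities of Jensen, Markov, and Cauchy--Schwarz. No concentration theorem is quoted and no constant is lost. The argument gives weaker sufficient conditions, which no longer force the squared rank to be below the ambient dimension. It also proves the companion theorems on structured outliers and noisy data.
\end{abstract}

\section{Introduction}
PCA fits a low-dimensional subspace to data by least squares, and a few points far from that subspace can ruin the fit. Robust subspace recovery asks for the subspace in spite of such points \cite{overview}. The CoP algorithm of Rahmani and Atia \cite{cop} ranks the points by their total correlation with the others and returns the span of those ranked highest. The main theorem of \cite{cop} says that this span is correct with high probability, even when outliers far outnumber inliers. It has two parts, Theorems 3 and 4 there, one for each version of the algorithm. Both are restated below as Theorem~\ref{thm:main} and proved from first principles.

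\subsection{The inlier-outlier model}
The data matrix is $\bD=[\bA\;\;\bB]\in\mathbb{R}^{m\times n}$, up to an unknown ordering of its columns. The $n_1\ge1$ columns $\ba_i$ of $\bA$ are the inliers, and they lie in a subspace $\calU$ of dimension $r$, where $1\le r<m$. The $n_2\ge1$ columns $\bb_j$ of $\bB$ are the outliers.

\begin{assumption}\label{as:uniform}
All columns are independent. Each inlier is uniform on $\calU\cap\Sph$, and each outlier is uniform on the unit sphere $\Sph$.
\end{assumption}

\noindent
The subspace $\calU$ is fixed but arbitrary. The random subspace of \cite{cop} is covered by conditioning on it.

\subsection{Notation and definitions}
Deleting column $j$ from $\bB$ gives $\bB_{-j}$. Fix $0<\delta<1$, let $\kappa=m/(m-1)$, and for $\nu=1,2$ put
\[
L_\nu=\log\frac{n_\nu}{\delta},\qquad
\beta_\nu=\max(8\pi,8L_\nu),\qquad
\Gamma_\nu=\frac{n_\nu}{\sqrt m}+2\sqrt{n_\nu}+\sqrt{\frac{2n_\nu L_\nu}{m-1}} .
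\]
These abbreviate expressions in \cite{cop}, where $\beta_2$ is called both $\beta$ and $\zeta$. The proof works with
\[
h_\nu=\frac{1+\sqrt{2L_\nu}}{\sqrt m},\qquad w=\frac{\sqrt{n_2}+\sqrt{2L_2}}{\sqrt m}.
\]
Directly from the definitions,
\begin{equation}\label{eq:compare}
h_\nu\le\sqrt{\beta_\nu/m},\qquad \sqrt{n_2}\,w\le\Gamma_2 .
\end{equation}
A condition with $r-1$ in a denominator presupposes $r\ge2$.

\begin{definition}
For $p\in\{1,2\}$, the coherence value of a column $\bd_i$ of $\bD$ is $s_p(\bd_i)=\sum_{k\ne i}|\bd_i^T\bd_k|^p$.
\end{definition}

\section{Related Work}
The proof in \cite{cop} treats the two values of $p$ separately. For $p=1$, it bounds sums $\sum_k|\bu^T\bx_k|$ over random unit vectors $\bx_k$, simultaneously for all directions $\bu$. The lower bound is the permeance estimate of Lerman, McCoy, Tropp, and Zhang \cite{reaper}, and the upper bound adapts their proof. For $p=2$, it bounds the extreme eigenvalues of $\sum_k\bx_k\bx_k^T$ by the non-commutative Bernstein inequality. In both cases, concentration of measure controls the projection of an outlier onto $\calU$. The resulting conditions force $r^2<m$, a limitation noted in \cite{dpcp}.

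We know of no other proof of this theorem. The closest later analysis is that of Rahmani and Li \cite[Theorem 5]{leverage}, for $p=2$ and outliers in a second subspace. It does not require $r^2<m$, but it uses the same eigenvalue estimates. Heckel and B\"olcskei \cite{tsc} and Menon and Kalyani \cite{roma} score a point by its largest inner product or smallest angle with the others. Their statistic is different, but the idea of fixing one point and studying its scalar inner products is already present there.

The tail bounds used below are classical, and each is proved in a few lines in Section~\ref{sec:intermediate}. The lower tail is Maurer's inequality \cite{maurer}. The upper tail is the usual chi-square Chernoff bound; see \cite{lm} for a sharper form. The estimate of the mean absolute inner product is used in \cite{reaper,cop}. Passing to Gaussian exponential moments is familiar from elementary proofs of the Johnson--Lindenstrauss lemma \cite{achlioptas,dg}.

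\subsection{Motivation and summary of contributions}
CoP evaluates coherence only at the $n$ data points, and the conditions of \cite{cop} already pay for a union bound over them. Control of all directions is therefore more than the theorem needs. Dispensing with it has three benefits.
\begin{itemize}
\item One scalar argument replaces the uniform bounds, the matrix inequality, and the projection estimate.
\item The sufficient conditions become weaker, and for $p=2$ the failure probability drops from $4\delta$ to $3\delta$.
\item The other two high-probability theorems of \cite{cop} follow with no further tools.
\end{itemize}

\section{Method of Proof}
Algorithm~\ref{alg:cop} recalls CoP. Ranking by $s_p^{1/p}$, as in \cite{cop}, gives the same order as ranking by $s_p$.

\begin{algorithm}[h]
\caption{Coherence Pursuit \cite{cop}}\label{alg:cop}
\textbf{1.} Scale every column of $\bD$ to unit length, and compute its coherence value $s_p$.\\
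\textbf{2.} Select columns in decreasing order of $s_p$ until their span has dimension $r$.\\
\textbf{Output:} The span of the selected columns.
\end{algorithm}

The output is $\calU$ whenever the inliers span $\calU$ and each of them outranks every outlier. To bound a coherence value, condition on the point itself. Its inner products with the other points are then independent scalars. This handles the value of an inlier, and the part of an outlier's value that comes from other outliers.

For the inner products of an outlier with the inliers, condition on the inliers instead. These inner products are now dependent, but each has the law of one coordinate of a uniform point of $\Sph$. By convexity, the average of their squares obeys the same Chernoff bound as a single square.

\section{Theoretical Investigations}
This section states the results. The proofs are in Sections~\ref{sec:main} and~\ref{sec:intermediate}.

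\subsection{Exact recovery with unstructured outliers}
The first result gives a floor $F_p$ for the inliers and a ceiling $C_p$ for the outliers, where
\begin{align*}
F_1&=(n_1-1)\sqrt{\frac{2}{\pi r}}-\sqrt{\frac{2n_1L_1}{r}}, & C_1&=n_1h_2+\sqrt{n_2}\,w,\\
F_2&=\frac{n_1-1}{r}+\frac{n_2}{m}-\sqrt{2L_1\Big(\frac{n_1}{r}+\frac{n_2}{m}\Big)}, & C_2&=n_1h_2^2+w^2 .
\end{align*}

\begin{lemma}\label{lem:scores}
Under Assumption~\ref{as:uniform}, fix $p\in\{1,2\}$. With probability at least $1-3\delta$, we have $s_p(\ba_i)\ge F_p$ for all $i$ and $s_p(\bb_j)\le C_p$ for all $j$. Consequently, if $n_1\ge r$ and $F_p>C_p$, then CoP returns $\calU$ with probability at least $1-3\delta$.
\end{lemma}

The main theorem is a special case.

\begin{theorem}[{\cite[Theorems 3 and 4]{cop}}]\label{thm:main}
Under Assumption~\ref{as:uniform}, CoP returns $\calU$ with probability at least $1-3\delta$ if $p=1$ and
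\begin{equation}\label{eq:p1}
\frac{n_1}{\sqrt r}\left(\sqrt{\frac2\pi}-\frac{r+2\sqrt{\beta_2\kappa r}}{\sqrt m}\right)-2\sqrt{n_1}-\sqrt{\frac{2n_1L_1}{r-1}}>\Gamma_2+\frac1{\sqrt r},
\end{equation}
or if $p=2$ and
\begin{equation}\label{eq:p2}
n_1\left(\frac1r-\frac{r+4\beta_2\kappa+4\sqrt{\beta_2r\kappa}}{m}\right)-\eta_1>2\eta_2+\frac1r ,
\end{equation}
where
\[
\eta_1=\max\left(\frac43\log\frac{2rn_1}{\delta},\sqrt{\frac{4n_1}{r}\log\frac{2rn_1}{\delta}}\right),\qquad
\eta_2=\max\left(\frac43\log\frac{2mn_2}{\delta},\sqrt{\frac{4n_2}{m}\log\frac{2mn_2}{\delta}}\right).
\]
\end{theorem}

\begin{remark}
Conditions (\ref{eq:p1}) and (\ref{eq:p2}) are exactly those of \cite{cop}, and neither can hold if $r^2\ge m$. In contrast, dividing by $n_1$ shows that $F_p>C_p$ for all large $n_1$ as soon as $m>\frac{\pi}{2}r(1+\sqrt{2L_2})^2$.
\end{remark}

\subsection{Separation from structured outliers}
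In this subsection and the next, as in \cite{cop}, the coherence values are computed without rescaling the columns.

\begin{assumption}\label{as:cluster}
The matrix $[\bA\;\;\bB']$ satisfies Assumption~\ref{as:uniform}, and $\bq$ is an independent uniform point of $\Sph$. The outliers are $\bb_j=(\bq+\mu\bb_j')/\sqrt{1+\mu^2}$, where $0\le\mu<1$.
\end{assumption}

\begin{theorem}\label{thm:cluster}
Under Assumption~\ref{as:cluster}, put $\theta=(1+\mu)/\sqrt{1+\mu^2}$. If
\begin{equation}\label{eq:cluster}
F_1>\frac{n_2+(\mu+\mu^2)\Gamma_2}{1+\mu^2}+\frac{\theta n_1}{\sqrt m}\cdot2\sqrt{\beta_2},
\end{equation}
then with probability at least $1-6\delta$, every inlier has a larger value of $s_1$ than every outlier.
\end{theorem}

\noindent
This contains \cite[Theorem 6]{cop}. The condition there has $F_1-2\sqrt{n_1}$ on the left. On the right it has $\sqrt r+2\sqrt{\beta_2\kappa}$ in place of $2\sqrt{\beta_2}$, and one more nonnegative term.

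\subsection{Separation with noisy data}
\begin{assumption}\label{as:noise}
The matrix $[\bA\;\;\bB]$ satisfies Assumption~\ref{as:uniform}, but inlier $i$ is observed as $\by_i/\rho$, where $\by_i=\ba_i+\alpha_i\be_i$, $\rho=\sqrt{1+\sigma^2}$, and $\sigma>0$. The $\alpha_i$ are $\mathcal N(0,\sigma^2)$ and the columns $\be_i$ of $\bE$ are uniform on $\Sph$. They are independent of one another and of $[\bA\;\;\bB]$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 8]{cop}}]\label{thm:noise}
Under Assumption~\ref{as:noise}, let $c\ge0$ satisfy $c^2=2\log\frac{n}{\delta\sqrt{2\pi}\,\sigma}$, and put $\omega=c\sigma$ and
\[
\varsigma=\Big(\frac{\omega+\omega^2}{\rho}+\omega\Big)\Gamma_1+\frac{\omega n_1}{\rho}\left(\sqrt{\frac rm}+2\sqrt{\frac{\beta_1}{m-1}}\right).
\]
If
\begin{equation}\label{eq:noise}
\frac{n_1}{\sqrt r}\left(\frac1\rho\sqrt{\frac2\pi}-\frac{r+2\sqrt{\beta_2r}}{\sqrt{m-1}}\right)-\frac{2\sqrt{n_1}}{\rho}-\frac1\rho\sqrt{\frac{2n_1L_1}{r-1}}>\rho\,\Gamma_2+\frac1{\sqrt r}+\varsigma,
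\end{equation}
then with probability at least $1-7\delta$, every observed inlier has a larger value of $s_1$ than every outlier.
\end{theorem}

\noindent
The condition is that of \cite{cop}, where the stated probability is $1-8\delta$.

\section{Proofs of the Main Results}\label{sec:main}
We use two scalar lemmas, both proved in Section~\ref{sec:intermediate}.

\begin{lemma}\label{lem:moments}
Let $z=\bu^T\bx$, where $\bx$ is uniform on the unit sphere of a $d$-dimensional space and $\bu$ is a fixed unit vector in that space. Then $\E z^2=1/d$, $\E|z|\ge\sqrt{2/(\pi d)}$, and $\E e^{\lambda dz^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$.
\end{lemma}

\begin{lemma}\label{lem:tails}
Let $L,v,k>0$.\\
(i) If $S=\sum_lX_l$ with independent $X_l\ge0$ and $\sum_l\E X_l^2\le v$, then $S\ge\E S-\sqrt{2vL}$ with probability at least $1-e^{-L}$.\\
(ii) If $W\ge0$ and $\E e^{\lambda W}\le(1-2\lambda)^{-k/2}$ for $0\le\lambda<1/2$, then $\sqrt W\le\sqrt k+\sqrt{2L}$ with probability at least $1-e^{-L}$.
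\end{lemma}

\begin{corollary}\label{cor:upper}
Fix a unit vector $\bu$ and a matrix $\bV$ with $k$ unit columns in $\mathbb{R}^m$. Let $\bx$ be uniform on $\Sph$, and let $\bX$ have at most $k$ columns, independent and uniform on $\Sph$. Each of the following holds with probability at least $1-e^{-L}$:
\[
\text{(a)}\quad\|\bV^T\bx\|_2\le\sqrt k\,\frac{1+\sqrt{2L}}{\sqrt m},\qquad\qquad
\text{(b)}\quad\|\bX^T\bu\|_2\le\frac{\sqrt k+\sqrt{2L}}{\sqrt m}.
\]
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor:upper}}\\
For (a), let $W=\frac1k\sum_lm(\bv_l^T\bx)^2$. Convexity and Lemma~\ref{lem:moments} give $\E e^{\lambda W}\le\frac1k\sum_l\E e^{\lambda m(\bv_l^T\bx)^2}\le(1-2\lambda)^{-1/2}$. For (b), let $W=\sum_lm(\bx_l^T\bu)^2$. Independence and Lemma~\ref{lem:moments} give $\E e^{\lambda W}\le(1-2\lambda)^{-k/2}$. In both cases apply Lemma~\ref{lem:tails}(ii). \qed

\medskip
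\noindent\textbf{Proof of Lemma~\ref{lem:scores}}\\
Condition on an inlier $\ba_i$. Its inner products with the other columns are independent and are described by Lemma~\ref{lem:moments}, with $d=r$ for inliers and $d=m$ for outliers. Apply Lemma~\ref{lem:tails}(i) with $L=L_1$. For $p=1$, discard the outlier terms and take $v=n_1/r$. For $p=2$, keep all terms and take $v=n_1/r+n_2/m$, which is allowed because $z^4\le z^2$. Either way, $s_p(\ba_i)\ge F_p$ fails with probability at most $\delta/n_1$.

For an outlier $\bb_j$, take $L=L_2$ in Corollary~\ref{cor:upper}. Part (a) given $\bA$, and part (b) given $\bb_j$, show that each of
\begin{equation}\label{eq:outlier}
\|\bA^T\bb_j\|_2\le\sqrt{n_1}\,h_2,\qquad \|\bB_{-j}^T\bb_j\|_2\le w
\end{equation}
fails with probability at most $\delta/n_2$. Together they give $s_2(\bb_j)\le C_2$ by squaring, and $s_1(\bb_j)\le C_1$ by Cauchy--Schwarz.

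Summed over $i$ and $j$, the failure probabilities total at most $3\delta$. The last assertion follows because $n_1\ge r$ independent uniform inliers span $\calU$ almost surely. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}\\
It remains only to check the hypotheses of Lemma~\ref{lem:scores}. Both conditions force $n_1>r$, since (\ref{eq:p1}) gives $n_1/\sqrt r>2\sqrt{n_1}$ and (\ref{eq:p2}) gives $n_1/r>\eta_1\ge\sqrt{n_1/r}$. For $p=1$, (\ref{eq:p1}) and (\ref{eq:compare}) yield
\[
F_1\ge n_1\sqrt{\frac{2}{\pi r}}-\frac1{\sqrt r}-\sqrt{\frac{2n_1L_1}{r-1}}>n_1\sqrt{\frac{\beta_2}{m}}+\Gamma_2\ge C_1 .
\]
For $p=2$, note that $n_2L_1\le n_1L_1+n_2L_2$, because $n_2\le n_1$ or $L_1\le L_2$. The quantity under the root in $F_2$ is therefore at most $4n_1L_1/r+2n_2L_2/m\le\eta_1^2+\eta_2^2$. Using also (\ref{eq:compare}) and $m\ge2$, we get
\[
F_2\ge\frac{n_1-1}{r}+\frac{n_2}{m}-\eta_1-\eta_2,\qquad
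C_2\le\frac{n_1\beta_2+2L_2+n_2+\sqrt{8n_2L_2}}{m}\le\frac{2n_1\beta_2}{m}+\frac{n_2}{m}+\eta_2 .
\]
The terms $n_2/m$ cancel, and (\ref{eq:p2}) gives $F_2>C_2$. \qed

\medskip
The main theorem is now established. The rest of this section treats the two companion theorems.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cluster}}\\
The bound $\min_is_1(\ba_i)\ge F_1$ used only the inliers, so it still fails with probability at most $\delta$. By Corollary~\ref{cor:upper} with $L=L_2$, Cauchy--Schwarz, and (\ref{eq:compare}), each of
\[
\|\bA^T\bq\|_1\le n_1h_2,\quad \|\bA^T\bb'_j\|_1\le n_1h_2,\quad |\bq^T\bb'_j|\le h_2,\quad
\|(\bB')^T\bq\|_1\le\Gamma_2,\quad \|(\bB'_{-j})^T\bb'_j\|_1\le\Gamma_2
\]
holds for all $j$ with probability at least $1-\delta$. On these events, expanding the inner products gives
\[
s_1(\bb_j)\le\frac{n_2+(\mu+\mu^2)\Gamma_2}{1+\mu^2}+\Big(\theta n_1+\frac{\mu n_2}{1+\mu^2}\Big)h_2 .
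\]
By (\ref{eq:cluster}), $n_2/(1+\mu^2)<F_1\le n_1$. As $\mu<1\le\theta$, the coefficient of $h_2$ is at most $2\theta n_1$. Hence $s_1(\bb_j)<F_1$ by (\ref{eq:compare}) and (\ref{eq:cluster}). \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:noise}}\\
We may assume $\delta<1/7$. From (\ref{eq:noise}) and (\ref{eq:compare}),
\begin{equation}\label{eq:noise2}
F_1-2\omega n_1h_1-(\omega+\omega^2)\Gamma_1>\rho\,(n_1h_2+\omega\Gamma_1+\rho\,\Gamma_2).
\end{equation}
In particular, $0<F_1\le n_1$. The leading term of (\ref{eq:noise}) is less than $n_1/(\rho\sqrt r)$ and exceeds each of the other terms in absolute value. This gives $n_1>4r\ge8$, $n_1>2L_1$, $m>2L_2$, and $n_1>\sigma^2$. Hence $c^2\ge\log\frac{n_1}{2\pi\delta^2}\ge L_1>\log56>4$, so that $2\sigma\le\omega$ and $1+\sqrt{2L_1}\le2c$.

Apply Lemma~\ref{lem:tails}(ii) with $L=L_1$ to the chi-square variables $\alpha_i^2/\sigma^2$ and $\|\boldsymbol\alpha\|_2^2/\sigma^2$, where $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{n_1})$. Apply also Corollary~\ref{cor:upper}(a) with $L=L_1$ and Corollary~\ref{cor:upper}(b) with $L=L_2$. By the preceding inequalities, each of
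\begin{equation}\label{eq:noise3}
|\alpha_i|\le2\omega,\qquad \|\boldsymbol\alpha\|_2\le\omega\sqrt{n_1},\qquad |\ba_i^T\be_i|\le h_1,\qquad \|\bE^T\bb_j\|_2\le\sqrt{n_1/m}+1
\end{equation}
holds for all indices with probability at least $1-\delta$. By Cauchy--Schwarz, (\ref{eq:outlier}) and (\ref{eq:noise3}) bound $\rho^2s_1(\bb_j)$ by the right side of (\ref{eq:noise2}).

For an inlier, condition only on $\by_i$, and let $t$ be the length of its projection onto $\calU$. The variables $|\by_i^T\by_k|$, $k\ne i$, are independent with second moment $t^2/r+\sigma^2\|\by_i\|_2^2/m$. Jensen's inequality in $\alpha_k$ shows that their mean is at least $\E|\by_i^T\ba_k|\ge t\sqrt{2/(\pi r)}$. By Lemma~\ref{lem:tails}(i) and $\sqrt{a+b}\le\sqrt a+\sqrt b$, except with probability $\delta/n_1$,
\[
\rho^2s_1(\by_i/\rho)\ge\sum_{k\ne i}|\by_i^T\by_k|\ge tF_1-\sigma\|\by_i\|_2\,\Gamma_1 .
\]
On (\ref{eq:noise3}) we have $t\ge\ba_i^T\by_i\ge1-2\omega h_1$ and $\sigma\|\by_i\|_2\le\sigma(1+2\omega)\le\omega+\omega^2$. Thus $\rho^2s_1(\by_i/\rho)$ is at least the left side of (\ref{eq:noise2}). The total failure probability is at most $2\delta+4\delta+\delta$. \qed

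\section{Proofs of Intermediate Results}\label{sec:intermediate}
\noindent\textbf{Proof of Lemma~\ref{lem:moments}}\\
Let $R$ be the length of an independent standard Gaussian vector in dimension $d$. Then $R\bx$ is standard Gaussian, so $\gamma=Rz$ is $\mathcal N(0,1)$ and $\E[\gamma^2\mid z]=dz^2$. Thus $\E z^2=1/d$, and Jensen's inequality gives $\E\phi(dz^2)\le\E\phi(\gamma^2)$ for convex $\phi$. Take $\phi(t)=-\sqrt t$ and $\phi(t)=e^{\lambda t}$, and use $\E|\gamma|=\sqrt{2/\pi}$ and $\E e^{\lambda\gamma^2}=(1-2\lambda)^{-1/2}$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:tails}}\\
(i) For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\E e^{-\lambda X_l}\le\exp(-\lambda\E X_l+\lambda^2\E X_l^2/2)$ for $\lambda\ge0$. With $\lambda=\sqrt{2L/v}$, independence and Markov's inequality give
\[
\mathbb P\big[\E S-S>\sqrt{2vL}\,\big]\le e^{\lambda^2v/2-\lambda\sqrt{2vL}}=e^{-L}.
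\]
(ii) Put $\epsilon=\sqrt{2L/k}$ and choose $\lambda$ with $1-2\lambda=(1+\epsilon)^{-2}$. Markov's inequality for $e^{\lambda W}$ gives
\[
\mathbb P\big[W>k(1+\epsilon)^2\big]\le(1+\epsilon)^ke^{-k\epsilon-k\epsilon^2/2}\le e^{-L},
\]
and $\sqrt k\,(1+\epsilon)=\sqrt k+\sqrt{2L}$. \qed

\begin{thebibliography}{11}
\bibitem{overview} G. Lerman and T. Maunu, ``An overview of robust subspace recovery,'' \emph{Proc. IEEE}, vol. 106, no. 8, 2018.

\bibitem{cop} M. Rahmani and G. K. Atia, ``Coherence Pursuit: Fast, simple, and robust principal component analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 65, no. 23, 2017. Theorem numbers refer to arXiv:1609.04789.

\bibitem{reaper} G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang, ``Robust computation of linear models by convex relaxation,'' \emph{Found. Comput. Math.}, vol. 15, no. 2, 2015.

\bibitem{dpcp} Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal, and M. C. Tsakiris, ``Dual Principal Component Pursuit: Probability analysis and efficient algorithms,'' arXiv:1812.09924, 2018.

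\bibitem{leverage} M. Rahmani and P. Li, ``Closed-form, provable, and robust PCA via leverage statistics and innovation search,'' arXiv:2106.12190, 2021.

\bibitem{tsc} R. Heckel and H. B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 11, 2015.

\bibitem{roma} V. Menon and S. Kalyani, ``Structured and unstructured outlier identification for robust PCA: A non iterative, parameter free algorithm,'' arXiv:1809.04445, 2018.

\bibitem{maurer} A. Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' \emph{J. Inequal. Pure Appl. Math.}, vol. 4, no. 1, Art. 15, 2003.

\bibitem{lm} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol. 28, no. 5, 2000.

\bibitem{achlioptas} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. Syst. Sci.}, vol. 66, no. 4, 2003.

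\bibitem{dg} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Struct. Algorithms}, vol. 22, no. 1, 2003.
\end{thebibliography}

\end{document}
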